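\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Dynamic Spectrum Leasing under Uncertain Demand: Uniqueness Thresholds and PPAD-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several sellers lease finite amounts of spectrum over a number of stages. The price in a stage is linear in the total offer, and a lease earns that price until the expiry date of its seller. We study this game when demand is random and the sellers adapt their offers to the observed demand, but not to one another's offers. With two sellers the Nash equilibrium is always unique. With three there can be infinitely many. With $m$ sellers, let $\sigma$ be the largest relative difference between the remaining lease durations of two sellers in a trading stage. If $\sigma\le4/\sqrt m$, the equilibrium is unique and can be computed in polynomial time. Our main result is that the exponent of $m$ in this condition is exact. Multiple equilibria occur with $\sigma=O(1/\sqrt m)$, and for every fixed $\alpha>0$, finding an equilibrium to inverse-polynomial accuracy is PPAD-complete when $\sigma\le m^{-1/2+\alpha}$. Both statements hold with a single random event and a constant price slope, provided that the price intercept may depend on the stage and on the event. They also hold when the sellers differ in their discount factors instead of their expiry dates.
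\end{abstract}

\section{Introduction}

A licensed network with idle bandwidth can rent it to secondary users. When several networks do so, they compete, and each must decide how quickly to release its stock. Equilibrium analysis is a useful guide to this decision only if the equilibrium can be identified and computed.

In static spectrum leasing, such as the duopoly of \cite{Duan}, bandwidth is traded once. Fan \emph{et al.} \cite{Fan} introduced a dynamic model in which two sellers make offers stage by stage. Its distinctive feature is that the leases of the two sellers expire on different dates, so that the sellers value the stages differently. The work in \cite{Fan} proves that the equilibrium of the competitive phase is unique when the expiry dates are at most 12 stages apart, finds equilibria by enumeration, and suggests that the method extends to more sellers.

When future demand is known, uniqueness and computation are now well understood. The leasing game is then a splittable congestion game on parallel links with player-specific affine costs. The equilibrium of such a game is unique \cite{Orda} and can be computed in polynomial time \cite{HT}. The works in \cite{Harks} and \cite{HM} extend the algorithm to polymatroid constraints and to concave polynomial prices, respectively. With known demand, therefore, neither the number of sellers nor the gap between their expiry dates is an obstacle.

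A seller usually does not know future demand. The standard model for this situation is a game on an event tree \cite{Haurie}. If all sellers share one expiry date, that game is again easy. The question is what happens when uncertainty and different expiry dates are present together.

The known negative results do not answer this question. In routing games with player-specific costs, uniqueness can fail on networks that are not nearly parallel \cite{Richman}, and computing an equilibrium on a general network is PPAD-complete even for affine costs \cite{Klimm}. These constructions choose a separate cost for each player on each link. The work in \cite{HM} finds exact hardness thresholds for network Cournot competition, using prices of degree at least four, production costs that couple markets, and a chosen access graph. None of these freedoms exists in spectrum leasing. All sellers face the same linear price, have no costs, and may trade in every stage of their leasing periods. A seller is described by three numbers: its stock, its arrival stage, and its expiry date.

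This paper shows that these three numbers suffice for multiplicity and hardness, and determines the order of magnitude by which the expiry dates must differ. Throughout, strategies react to demand but not to past offers. Let $m$ be the number of sellers, and let the \emph{spread} $\sigma$ be the largest relative difference between two remaining lease durations in a trading stage. The contributions are the following.
\begin{enumerate}
\item For two sellers, the equilibrium is unique on every event tree (Theorem~\ref{t:two}). For three sellers, there is a market with infinitely many equilibria, in which both price coefficients vary over the tree (Theorem~\ref{t:three}).
\item The equilibrium is unique and computable in polynomial time when $\sigma<\sigma_m$, for an explicit $\sigma_m>4/\sqrt m$ (Theorem~\ref{t:small}). The bound of \cite{Fan} is the case $m=2$.
\item The main result (Theorem~\ref{t:main}) is a converse. Multiple equilibria occur at spread $O(1/\sqrt m)$. For every fixed $\alpha>0$, finding an equilibrium to inverse-polynomial accuracy is PPAD-complete at spread $m^{-1/2+\alpha}$. One random event suffices, and only the price intercept needs to vary. The theorem also covers Cournot competition with exhaustible stocks, staggered arrivals, and different discount factors.
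\end{enumerate}
Thus a restriction of the kind imposed in \cite{Fan}, which is unnecessary when demand is known, has the correct order of magnitude when demand is uncertain.

Theorem~\ref{t:two} adapts the cycle argument of \cite{Bhaskar} for two players on series-parallel networks, and Theorem~\ref{t:small} applies Rosen's criterion \cite{Rosen}, as \cite{Fan} does. The new constructions are in Theorems~\ref{t:three} and~\ref{t:main}. The second of these makes a leasing market imitate a circuit of resistors and transistors. Laplacian descriptions of equilibria appear in \cite{Klimm}, amplification of a weak asymmetry along a chain of markets appears in \cite{HM}, and transistor feedback is a classical source of multiple operating points \cite{Nielsen}.

Section~\ref{s:model} defines the game. Section~\ref{s:few} treats few sellers and small spread, and Section~\ref{s:hard} proves the main theorem. Section~\ref{s:num} gives numerical examples, and Section~\ref{s:conc} concludes.

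\section{System Model and Problem Formulation}\label{s:model}

\subsection{The Market}

Offers are accepted in stages $1,\dots,N$, numbered forward in time. Demand is described by a finite rooted tree whose leaves are all in stage $N$. A node $v$ represents the public history of demand up to its stage $t(v)$, and is reached with probability $\pi(v)>0$. If the total offer at $v$ is $D$, a coordinator clears the market at the unit price
\begin{equation}
P_v(D)=C_0(v)-C_1(v)D,\qquad C_0(v)\ge0,\quad C_1(v)>0.
\end{equation}

Seller $i\in\{1,\dots,m\}$ has stock $Q_i>0$, arrival stage $r_i$, and expiry date $T_i$, which may exceed $N$. It is \emph{present} in stage $t$ if $r_i\le t<T_i$. Bandwidth leased in stage $t$ earns the price of that stage in every stage until it expires. Its revenue is therefore multiplied by the \emph{leasing weight}
\begin{equation}
w_i(t)=T_i-t.
\end{equation}
We also consider the \emph{discount weights} $w_i(t)=\delta_i^t$ with $0<\delta_i\le1$.

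\subsection{The Leasing Game}

A strategy of seller $i$ specifies an offer $d_{v,i}\ge0$ at each node. The offer is zero where the seller is not present, and the offers along each root-to-leaf path sum to at most $Q_i$. With $D_v=\sum_jd_{v,j}$, the expected revenue of seller $i$ is
\begin{equation}
R_i=\sum_v\pi(v)\,w_i(t(v))\,P_v(D_v)\,d_{v,i}.
\end{equation}
A profile is an \emph{$\epsilon$-equilibrium} if no seller can gain more than $\epsilon$ by changing its own strategy, and a \emph{Nash equilibrium} if $\epsilon=0$. The game of Epoch II in \cite{Fan} is the case of two sellers on a path with constant $C_0$ and $C_1$.

Each $R_i$ is strictly concave in the strategy of seller $i$, so a Nash equilibrium exists \cite{Rosen}. The marginal revenue of a present seller is
\begin{equation}\label{e:M}
M_{v,i}=w_i(t(v))\bigl[C_0(v)-C_1(v)(D_v+d_{v,i})\bigr].
\end{equation}
By concavity, a strategy of seller $i$ is a best response if and only if it maximizes the linear function
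\begin{equation}\label{e:lin}
d'\mapsto\sum_v\pi(v)M_{v,i}\,d'_v
\end{equation}
over the strategies of that seller, with the numbers $M_{v,i}$ held fixed. In computational statements, the tree and the sellers are listed explicitly and all data are rational.

\subsection{Spread and Simple Markets}

The \emph{spread} of a market is
\begin{equation}
\sigma=\max\Bigl\{\frac{w_i(t)}{w_j(t)}-1:\ t\le N,\ i\text{ and }j\text{ are present in stage }t\Bigr\}.
\end{equation}
We call a market \emph{simple} if its tree branches at no more than one node, the slope $C_1$ is the same at all nodes, and
\begin{equation}\label{e:incr}
C_0(v)>2C_1\sum_iQ_i\quad\text{for all }v.
\end{equation}
Condition \eqref{e:incr} is the assumption of \cite{Fan} that revenue increases with the leased amount.

\section{Nash Equilibria with Few Sellers or Small Spread}\label{s:few}

\subsection{Uniqueness with Two Sellers}

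\begin{theorem}\label{t:two}
A market with two sellers has exactly one Nash equilibrium, for every tree and all positive weights.
\end{theorem}

\begin{IEEEproof}
Give each leaf a dummy child that receives the unsold stock and has marginal revenue zero. Let $d$ and $d'$ be equilibria with marginal revenues $M$ and $M'$, and put $\Delta_v=d_v-d'_v\in\mathbb R^2$. These vectors sum to zero along every full path. A \emph{cut at $v$} is a set of nodes in the subtree of $v$ that meets every path from $v$ to a dummy node exactly once. A \emph{cut below $v$} is a cut at $v$ other than $\{v\}$.

Consider the four cones $\{y\ne0:\pm y_i\ge|y_{3-i}|\}$, $i=1,2$. We first prove:

\emph{($*$) There is no cone $\mathcal K$ and node $v$ such that $\Delta_v\in\mathcal K$ and $\Delta_u\in-\mathcal K$ for all $u$ in a cut below $v$.}

By exchanging $d$ and $d'$ we may assume that $\mathcal K=\{y\ne0:y_i\ge|y_{3-i}|\}$. Then $d_{v,i}>0$, and $d'_{u,i}>0$ on the cut. In $d$, seller $i$ can move a little bandwidth from $v$ to the cut. In $d'$, it can make the reverse move. Moreover, \eqref{e:M} gives $M_{v,i}<M'_{v,i}$ and $M_{u,i}\ge M'_{u,i}$. Optimality in \eqref{e:lin} yields the contradiction
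\[
\pi(v)M_{v,i}\ge\sum_u\pi(u)M_{u,i}\ge\sum_u\pi(u)M'_{u,i}\ge\pi(v)M'_{v,i}>\pi(v)M_{v,i}.
\]

Let $S_v$ be the sum of $\Delta$ along a path from $v$ to a dummy node. It does not depend on the path. We show by backward induction that if $S_v\in\mathcal K$, then $\Delta\in\mathcal K$ throughout some cut at $v$. This is clear for a dummy node. Otherwise $S_v=\Delta_v+S'$, where $S'$ is the common value of $S$ at the children. If $\Delta_v\in\mathcal K$ or $S'\in\mathcal K$, we are done. In the coordinates $(y_1+y_2,y_1-y_2)$, the cones are the closed quadrants without the origin. If two vectors lie outside such a quadrant and their sum lies in it, they lie in opposite quadrants. The induction hypothesis for $S'$ then contradicts ($*$).

If $d\ne d'$, take a node $v$ closest to the root with $\Delta_v\ne0$. Then $S_v=0$, so $v$ is not a dummy node and $S'=-\Delta_v$. The preceding claim, applied to the children of $v$, contradicts ($*$).
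\end{IEEEproof}

\subsection{Non-Uniqueness with Three Sellers}

\begin{theorem}\label{t:three}
There is a market with three sellers and leasing weights that has infinitely many Nash equilibria with different prices. The market is not required to be simple.
\end{theorem}

\begin{IEEEproof}
Let $U$ be a large integer; $o(1)$ refers to $U\to\infty$. Take $T_i=iU$, $(r_1,r_2,r_3)=(2,1,3)$, and $N=3U-1$. The tree has a spine with one node in each of the stages $1,\dots,20$, and side paths that leave the spine and run to stage $N$. Each side path has one trading node. At its other nodes, $C_0=0$ and nothing is offered. The probabilities are arbitrary, because we specify the products $a=\pi C_0$ and $b=\pi C_1$.

We build the tree backward in time, together with a family of profiles that depends affinely on a small parameter $\tau$. The part built so far receives the stock vector $q+\tau y$, and the marginal value of stock in that part is the vector $\lambda-\tau\mu$. The goal is to reach $y=0$ at the root. Initially $q=(1,1,2)$, $y=(16,-8,1)$, and $\lambda=\mu=0$. There are two operations, each with a freely chosen slope $b>0$.

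\emph{Side($t$).} Add a side path that trades in stage $t$. The set $\mathcal S$ of sellers present in that stage contains seller 3, and these sellers offer all their stock there. Take $a$ slightly larger than $b(q_3+\sum_{j\in\mathcal S}q_j)$. For $i\in\mathcal S$, add the resulting value of $\pi M$ to $\lambda_i-\tau\mu_i$. Thus $\lambda_i$ grows by slightly more than $bw_i(t)(q_3-q_i)$, and $\mu_i$ changes by
\begin{equation}\label{e:side}
bw_i(t)\Bigl(y_i+\sum_{j\in\mathcal S}y_j\Bigr).
\end{equation}

\emph{Spine($\mathcal S$).} Add the next spine node, say in stage $t$, as the parent of the previously added spine node and of the side paths added since then. Here $\mathcal S$ is either the set of all present sellers or $\{3\}$. Put $c_i=\lambda_i/w_i(t)$, and choose $p$ above $c_i$ for $i\in\mathcal S$ and below $c_i$ for the other present sellers. Only the sellers in $\mathcal S$ trade. They offer $d_i+\tau e_i$, where
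\begin{equation}\label{e:spine}
d_i=\frac{p-c_i}{b},\qquad e_i+\sum_{j\in\mathcal S}e_j=\frac{\mu_i}{bw_i(t)},
\end{equation}
and the intercept is $a=p+b\sum_{j\in\mathcal S}d_j$. Then $\pi M$ equals $\lambda_i-\tau\mu_i$ for $i\in\mathcal S$, and is smaller than this value for the other present sellers when $\tau$ is small. Add $d$ to $q$ and $e$ to $y$.

Begin with Side($U-1$) and $b=1/U$. The weights there are $(1,U+1,2U+1)$, so $\mu=(0,1,20)+o(1)$. We also have $0<\lambda_3<\min(\lambda_1,\lambda_2)$ and $q_3>\max(q_1,q_2)$. Seller 3 has the largest weight, and hence the smallest $c_i$. Both operations therefore preserve these inequalities down to stage 3, and the required number $p$ always exists.

Next perform nine rounds $j=0,\dots,8$. Round $j$ starts with $y=(16-j,-8-j,1)+o(1)$, $(\mu_1,\mu_2)=(0,1)+o(1)$, and $\mu_3<\sqrt U$. It has four steps.
\begin{enumerate}
\item Apply Side($3U-1$). Only seller 3 is present and $y_3>0$, so we can choose $b$ to make $\mu_3=\sqrt U$.
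\item Apply Spine($\{1,2,3\}$) with $b=1/(12\sqrt U)$. The right sides of the second equation in \eqref{e:spine} are $(0,0,4)+o(1)$, so $e=(-1,-1,3)+o(1)$.
\item Apply Side($2U-1$). Sellers 2 and 3 have weights $1$ and $U+1$, and $y_2+2y_3=-1-j+o(1)$. By \eqref{e:side}, some $b=O(U^{-1/2})$ makes $\mu_3=-\sqrt U$, and it changes $\mu_2$ by $o(1)$.
\item Apply Spine($\{3\}$). Since $\mu_3<0$, we can choose $b$ to make $y_3=1$. In the last round we make $y_3=0$ instead.
\end{enumerate}
The rounds fill stages $20,\dots,3$ and leave $(y_1,y_2)=(7,-17)+o(1)$. In stage 2, Spine($\{1,2\}$) moves $(y_1,y_2)$ in the direction $(-1,2)+o(1)$. Choose $b$ to make $y_1=0$, so that $y_2=-3+o(1)$. In stage 1, Spine($\{2\}$) can make $y_2=0$, because $\mu_2>0$. Now $y=0$, so all profiles in the family use the same initial stocks $Q=q$.

It remains to check optimality for small $\tau$. Fix a seller $i$. Label each spine node by the value of $\lambda_i-\tau\mu_i$ at the time it was added, and each node of a side path by that path's contribution to this value. The labels $\ell(v)$ are nonnegative, and the label of an inner node is the sum of those of its children. Where the seller is present, $\pi(v)M_{v,i}\le\ell(v)$, with equality where it trades. Hence \eqref{e:lin} is at most $\sum_v\ell(v)d'_v\le Q_i\,\ell(\text{root})$. The constructed strategy attains this bound, since it leaves stock unsold only on side paths with label zero. Finally, the total offer at the first trading node constructed is $4+9\tau$, so the prices depend on $\tau$.
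\end{IEEEproof}

\subsection{Uniqueness and Computation with Small Spread}

\begin{theorem}\label{t:small}
If a market with $m$ sellers and positive weights has spread
\begin{equation}
\sigma<\sigma_m:=\frac{8(m+1)+4(m+2)\sqrt{m+1}}{m^2},
\end{equation}
then its Nash equilibrium is unique and can be computed exactly in polynomial time. In particular, $\sigma\le4/\sqrt m$ suffices.
\end{theorem}

\begin{IEEEproof}
The map $d\mapsto(-\pi(v)M_{v,i})$ is affine, and its matrix $\mathbf A$ has one diagonal block for each node. At a node with $k\le m$ present sellers, the quadratic form of the block is a positive multiple of
\[
\sum_iw_ix_i^2+\Bigl(\sum_iw_ix_i\Bigr)\Bigl(\sum_ix_i\Bigr)=\|\zeta\|^2+(p\cdot\zeta)(q\cdot\zeta),
\]
where $\zeta_i=\sqrt{w_i}\,x_i$, $p_i=\sqrt{w_i}$, and $q_i=1/\sqrt{w_i}$. The last product is at least $\frac12(p\cdot q-\|p\|\|q\|)\|\zeta\|^2$. We have $p\cdot q=k$, and Kantorovich's inequality gives $\|p\|\|q\|\le k(2+\sigma)/(2\sqrt{1+\sigma})$. The form is therefore positive definite if
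\[
m\,\frac{2+\sigma}{2\sqrt{1+\sigma}}<m+2.
\]
This is equivalent to $m^2\sigma^2<16(m+1)(1+\sigma)$, and so to $\sigma<\sigma_m$.

For two equilibria, adding the optimality conditions gives $(d-d')^T\mathbf A(d-d')\le0$, so $d=d'$. If $\mathbf G$ is the matrix of the stock constraints, the joint KKT conditions form a solvable linear complementarity problem with the positive semidefinite matrix $\left[\begin{smallmatrix}\mathbf A&\mathbf G^T\\-\mathbf G&0\end{smallmatrix}\right]$. Such problems can be solved exactly in polynomial time \cite{Kojima}.
\end{IEEEproof}

Remark: In Epoch II of \cite{Fan}, the spread equals the gap between the two expiry dates, and $\sigma_2=6+4\sqrt3\approx12.93$ is the bound obtained there.

\section{Multiplicity and Hardness beyond the Spread Threshold}\label{s:hard}

The construction has two parts. We first show that simple markets realize a class of linear systems in which sellers interact along intervals in the order of expiry. We then build logical gates from such systems, using only a small spread.

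\subsection{From Interval Systems to Simple Markets}

An \emph{interval system} has groups $b=1,\dots,B$ and a nonempty finite set of edges. Group $b$ has an integer size $k_b\ge1$, a half-width $h_b>0$, a constant $g_b$, and a factor $\omega_b>0$. Edge $c$ has a strength $s_c>0$, a nonempty interval $I_c$ of consecutive groups, and a label \emph{early} or \emph{late}. Put $\omega_{b,c}=1$ for an early edge and $\omega_{b,c}=\omega_b$ for a late edge. For $z$ in the box $|z_b|\le h_b$, define
\begin{equation}\label{e:F}
F_b(z)=\sum_{c:\,b\in I_c}s_c\,\omega_{b,c}\Bigl(z(I_c)+\frac{z_b}{k_b}\Bigr)-g_b,\qquad z(I)=\sum_{j\in I}z_j.
\end{equation}
We call $z$ \emph{$\rho$-stable at $b$} if
\[
F_b(z)>\rho\ \Rightarrow\ z_b=-h_b,\qquad F_b(z)<-\rho\ \Rightarrow\ z_b=h_b.
\]
In the market, $h_b+z_b$ will be the bandwidth that group $b$ keeps until demand is revealed, and each edge will be a demand scenario.

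Fix $\rho>0$, and put
\begin{equation}\label{e:time}
S=\sum_cs_c,\quad Q=2\sum_bh_b,\quad K=\lceil8QS/\rho\rceil,\quad t_0=2BK+1.
\end{equation}
Take an integer $t_1>t_0$, and let $N=t_1+BK$. Positive weights $w_1,\dots,w_B$ on the stages $1,\dots,N$ \emph{fit} the system if
\begin{itemize}
\item $w_b(t_1)/w_b(t_0)=\omega_b$, and $w_b(t)\le2w_b(t_0)$ for all $t$;
\item $\phi_b(t):=w_b(t+1)/w_b(t)$ is strictly increasing in $b$ for every $t<N$.
\end{itemize}
Let $\Lambda\ge2$ be an integer that bounds $N$, $\sum_bk_b$, $1/\rho$, the number of edges, and all $|g_b|$. Let it also bound all $h_b$, $s_c$, $w_b(t)$, and $\phi_{b+1}(t)-\phi_b(t)$, together with their reciprocals.

\begin{lem}\label{l:real}
Given an interval system and weights that fit it, there is a simple market with $k_b$ sellers of weight $w_b$ for each $b$, and a tolerance $\epsilon=\Lambda^{-O(1)}$, with the following properties.
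\begin{enumerate}
\item[(a)] From any $\epsilon$-equilibrium one can compute in polynomial time a vector $z$ that is $\rho$-stable at every group.
\item[(b)] Let signs $\xi_b\in\{-1,1\}$ be given on a set $\mathcal O$ of groups. Suppose that every $z$ that equals $\xi_bh_b$ on $\mathcal O$ and is $\rho$-stable outside $\mathcal O$ satisfies $\xi_bF_b(z)<-\rho$ on $\mathcal O$. Then there is a Nash equilibrium in which each group $b\in\mathcal O$ keeps exactly $(1+\xi_b)h_b$ until demand is revealed.
\end{enumerate}
The price coefficients are at most $\Lambda^{O(1)}$. The market can be built in time polynomial in $\Lambda$ and the length of the data.
\end{lem}

\begin{IEEEproof}
\emph{The tree.} A \emph{slot} is a set of $K$ consecutive stages. The tree starts with a trunk of $B$ slots, assigned to groups $B,B-1,\dots,1$ in this order. The sellers of group $b$ arrive at the start of their slot, have stock $2h_b/k_b$ each, and remain present through stage $N$. After the trunk, the tree splits into one path for each edge $c$, with probability $s_c/S$.

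Let $t_c=t_0$ if $c$ is early and $t_c=t_1$ if $c$ is late. On path $c$, the node $v_c$ in stage $t_c$ is assigned to all groups in $I_c$. Each group before $I_c$ is assigned its own slot; these slots are in increasing order and immediately precede $t_c$. The groups after $I_c$ are likewise assigned slots that immediately follow $t_c$. By \eqref{e:time}, all these slots fit on the path.

\emph{Base prices.} On path $c$, put $p(t_c)=1$. For consecutive assigned stages $t$ and $t+1$, put
\[
\frac{p(t)}{p(t+1)}=\frac{\phi_b(t)+\phi_{b'}(t)}2,
\]
where $b$ is the last group assigned to $t$ and $b'$ is the first group assigned to $t+1$. These prices lie in $[\Lambda^{-2},\Lambda^2]$. Give the unassigned stages the price $\Lambda^{-4}/2$. Since $\phi_j(t)$ increases with $j$, the \emph{base value} $w_j(t)p(t)$ of group $j$ strictly increases along the assigned stages until it reaches those of group $j$. It is constant on them and then strictly decreases. So it is maximal on the path exactly at the stages assigned to $j$. Let $f_j$ be the expectation of this maximum over the paths.

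In the trunk slot of group $b$, put $p(t)=f_b/w_b(t)$. The other groups present there have $j>b$. For these, $w_j/w_b$ strictly increases with time. Group $j$ could wait and lease whenever group $b$ does, so
\[
f_j\ge f_b\,\frac{w_j(t+1)}{w_b(t+1)}>w_j(t)p(t).
\]
At base prices, every seller is therefore indifferent between its own trunk slot and waiting for its assigned stages. Every other choice is worse by a margin of at least $\Lambda^{-O(1)}$.

\emph{Actual prices.} Let $C_1=\eta$ everywhere and $C_0=p$ outside the trunk. In the trunk slot of group $b$, let
\[
C_0=\frac{f_b-\eta\,w_b(t_0)\,\hat g_b/S}{w_b(t)},\qquad
\hat g_b=g_b+\sum_{c:\,b\in I_c}s_c\,\omega_{b,c}\Bigl(h(I_c)+\frac{h_b}{k_b}\Bigr).
\]
Choose $\eta=\Lambda^{-O(1)}$ so small that \eqref{e:incr} holds and that, at every profile, every marginal revenue differs from its base value by less than a third of the margin. By \eqref{e:lin}, every best response then leases the whole stock, and does so only at assigned nodes.

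Consider seller $i$ in group $b$. Let $M_i^{\rm now}$ be its largest marginal revenue on the trunk, and $M_i^{\rm wait}$ the expectation of its largest marginal revenue after the trunk. A best response keeps nothing if $M_i^{\rm now}>M_i^{\rm wait}$, and keeps everything if $M_i^{\rm now}<M_i^{\rm wait}$. Every slot contains a node with $D_v+d_{v,i}\le2Q/K$. The offers thus lower the largest marginal revenue in an assigned slot by an amount in $[0,4\eta w_b(t_0)Q/K]$. It follows that
\begin{equation}\label{e:gap}
\frac{S\,(M_i^{\rm now}-M_i^{\rm wait})}{\eta\,w_b(t_0)}
=\sum_{c:\,b\in I_c}s_c\,\omega_{b,c}(D_{v_c}+d_{v_c,i})-\hat g_b+e_i,\qquad |e_i|\le\frac{4QS}K\le\frac\rho2.
\end{equation}

\emph{Proof of (a).} Let $d$ be an $\epsilon$-equilibrium. Compute each seller's best response $\hat d_i$ to $d$ by convex quadratic programming. Let $y_i$ be the amount that it keeps, let $Y_b$ be the sum of the $y_i$ in group $b$, and put $z_b=Y_b-h_b$. Optimality of $\hat d_i$ gives
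\[
\eta\sum_v\pi(v)w_i(t(v))(\hat d_{v,i}-d_{v,i})^2\le\epsilon.
\]
Apply \eqref{e:gap} at the profile $(\hat d_i,d_{-i})$. For a small enough $\epsilon=\Lambda^{-O(1)}$, replacing $d_{-i}$ by $\hat d_{-i}$ changes the sum in \eqref{e:gap} by at most $\rho/2$. After this replacement, $D_{v_c}+d_{v_c,i}=Y(I_c)+y_i$. Hence the left side of \eqref{e:gap} is within $\rho$ of
\begin{equation}\label{e:ind}
F_b(z)+\Bigl(y_i-\frac{Y_b}{k_b}\Bigr)\sum_{c:\,b\in I_c}s_c\,\omega_{b,c}.
\end{equation}
If $F_b(z)>\rho$, the seller of group $b$ with the largest $y_i$ keeps nothing, so $z_b=-h_b$. If $F_b(z)<-\rho$, the seller with the smallest $y_i$ keeps everything, so $z_b=h_b$.

\emph{Proof of (b).} Require the sellers of each group $b\in\mathcal O$ to keep everything if $\xi_b=1$ and nothing if $\xi_b=-1$. The restricted game is concave and has a Nash equilibrium \cite{Rosen}. Restricted best responses also lease the whole stock at assigned nodes. The argument for (a), with $\hat d=d$, shows that the resulting $z$ is $\rho$-stable outside $\mathcal O$. Thus $\xi_bF_b(z)<-\rho$ on $\mathcal O$, where the second term of \eqref{e:ind} vanishes. Each restricted seller therefore maximizes \eqref{e:lin} over all its strategies, and the profile is an equilibrium of the original game.
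\end{IEEEproof}

\subsection{Inverting Gates with Small Spread}

A \emph{gate network} has gates $u=1,\dots,n$, with $n\ge2$. Gate $u$ has a bias $\gamma_u\in[-1,1]$ and a set ${\rm In}(u)$ of one or two other gates. We build an interval system in which each gate's output takes the sign opposite to its biased input sum, whenever that sum is not close to zero.

Fix a rational $\theta\in(0,1/(3n)]$. Let $L$ be the least integer with $\beta:=(1+\theta)^L-1\ge16n$. Then
\begin{equation}\label{e:L}
1+\beta\le20n,\qquad1\le L\theta\le20n.
\end{equation}
Put
\begin{equation}
B=n(2L+2),\quad\varkappa=10^{-7}n^{-3},\quad s=L/\varkappa,\quad\Gamma=3Ls/\varkappa^2,\quad\rho=\varkappa/B.
\end{equation}
Place \emph{junctions} $0,1,\dots,B$ on a line, with group $b$ between junctions $b-1$ and $b$. An edge between junctions $a<a'$ means the interval $\{a+1,\dots,a'\}$. After junction 0, the gates receive $2L+2$ consecutive junctions each. Those of gate $u$ are named, from left to right,
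\[
a_{u,0},\ a_{u,2},\ \dots,\ a_{u,2L},\ \ o_u,\ \ a_{u,1},\ a_{u,3},\ \dots,\ a_{u,2L-1}.
\]
The $a_{u,j}$ are its \emph{chain junctions}. Group $o_u$, which lies between junctions $a_{u,2L}$ and $o_u$, is its \emph{output group}. Output groups have half-width 1, and all other groups have half-width 10. Let
\begin{equation}\label{e:omega}
\omega_b=\tfrac12(1+\theta)^{|\{u:\,o_u<b\}|},\qquad g_b=\sum_{u:\,b\le a_{u,0}}\gamma_u.
\end{equation}
There are four kinds of edges.
\begin{itemize}
\item \emph{Wires:} for $u'\in{\rm In}(u)$, an early edge of strength 1 between $o_{u'}$ and $a_{u,0}$.
\item \emph{Chain edges:} for $0\le j<2L$, an edge between $a_{u,j}$ and $a_{u,j+1}$. It is late with strength $s/\omega_{o_u}$ if $j$ is even, and early with strength $s$ if $j$ is odd.
\item \emph{Ground edges:} an early edge of strength $\Gamma$ between 0 and each $a_{u,2L}$.
\item \emph{Drains:} an early edge of strength $\rho$ between 0 and each other junction.
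\end{itemize}
A group between two chain junctions of the same gate is a \emph{rail group}. Choose any sizes with
\begin{equation}\label{e:k}
k_b\ge\frac{2n\Gamma}{\varkappa s}\ \text{ for rail groups},\qquad k_b\ge\frac{2n\Gamma}{\varkappa}\ \text{ for all other groups}.
\end{equation}

The chain of a gate crosses the step of $\omega$ at $o_u$ a total of $2L$ times, going right on late edges and returning on early edges. Each round trip multiplies a signal by $1+\theta$, so one small difference between expiry dates is used $L$ times. The large groups suppress the terms $z_b/k_b$, which would otherwise weaken the signal. They require on the order of $L^2$ sellers for fixed $n$, and this is the source of the exponent $1/2$.

\begin{lem}\label{l:gate}
Let $z$ lie in the box and be $\rho$-stable at every group that is not an output group. Then, for every gate $u$,
\[
|F_{o_u}(z)-\beta X_u|\le2n,\qquad\text{where }X_u=\gamma_u+\sum_{u'\in{\rm In}(u)}z_{o_{u'}}.
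\]
\end{lem}

\begin{IEEEproof}
Define the potential $V_a=z_1+\dots+z_a$ and the outflow $E_a=F_a-F_{a+1}$ of junction $a\ge1$, with $V_0=0$ and $F_{B+1}=0$. By \eqref{e:F}, the outflows consist of the following contributions.
\begin{itemize}
\item An early edge of strength $e$ between $a$ and $a'$ contributes $e(V_a-V_{a'})$ at $a$, and the opposite amount at $a'$.
\item The terms in $z_b/k_b$ act as an additional early edge between $b-1$ and $b$, which we call a \emph{line edge}. We have $\sum_{c:\,b\in I_c}s_c\omega_{b,c}\le2n+4Ls+n\Gamma+1\le2n\Gamma$. By \eqref{e:k}, a line edge has strength at most $\varkappa s$ at a rail group, and at most $\varkappa$ elsewhere.
\item For the late edge between $a_{u,j}$ and $a_{u,j+1}$, put $J=s(V_{a_{u,j}}-V_{a_{u,j+1}})$. The edge adds $-J$ to $F_b$ for its groups up to $o_u$, and $-(1+\theta)J$ for its remaining groups. So it contributes $J$ at $a_{u,j}$, $\theta J$ at $o_u$, and $-(1+\theta)J$ at $a_{u,j+1}$.
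\item The constants $g_b$ contribute $-\gamma_u$ at $a_{u,0}$.
\end{itemize}
Let $R=\max\{4,\max_a|V_a|\}$.

\emph{Step 1: the chain ends have small potential.} Put $W_{o_u}=V_{a_{u,2L}}$, and $W_a=V_a$ at all other junctions. Summation by parts gives
\[
\sum_{a\ge1}W_aE_a=\sum_bF_b\,(W_b-W_{b-1}).
\]
The difference $W_b-W_{b-1}$ vanishes at an output group. At any other group it is within 1 of $z_b$. If $|F_b|>\rho$ there, stability gives $|z_b|=10$ and makes the term negative. The sum is therefore at most $2B\rho R=2\varkappa R$.

Now evaluate the left side edge by edge. An early or line edge gives $e(V_a-V_{a'})(W_a-W_{a'})$, which is nonnegative unless one end is some $o_u$. There are at most $5n$ edges with such an end, each of strength at most 1, and together they give at least $-20nR^2$. A late edge gives
\[
J^2/s+\theta J\,(W_{o_u}-W_{a_{u,j+1}})\ge-4\theta sR^2.
\]
The biases give at least $-nR$. Keeping the terms of the ground edges, we obtain
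\[
\Gamma\sum_uV_{a_{u,2L}}^2\le(20n+4nL\theta s)R^2+(n+2\varkappa)R\le3LsR^2.
\]
Hence
\begin{equation}\label{e:ground}
|V_{a_{u,2L}}|\le\varkappa R,\qquad|V_{o_u}-z_{o_u}|\le\varkappa R.
\end{equation}

\emph{Step 2: $R=4$.} Suppose that $R>4$. After changing the signs of $z$ and of the biases if necessary, some junction $a$ has $V_a=R$. By \eqref{e:ground}, every $|V_{o_u}|$ is below $R/2$, and $a=a_{u,j}$ with $j<2L$. The groups adjacent to $a$ are thus not output groups. Since $z_a\ge0$, stability gives $F_a\le\rho$. Similarly $F_{a+1}\ge-\rho$, so $E_a\le2\rho$.

On the other hand, every edge contributes a nonnegative amount at $a$, and the drain contributes $\rho R>4\rho$. If $j=0$, a wire contributes more than $R/2$, which outweighs the bias. This is a contradiction.

Consequently $|z_b|\le8<10$ for all $b$. So $|F_b|\le\rho$ outside the output groups, and $|E_{a_{u,j}}|\le2\rho$ for $j<2L$.

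\emph{Step 3: the chain amplifies its input.} Fix $u$. For $0\le j<2L$, put $J_j=s(V_{a_{u,j}}-V_{a_{u,j+1}})$, and let $\bar J=\max_j|J_j|$. For $0\le j\le2L-2$, let $A_j$ be the contribution at $a_{u,j}$ of the line edge to $a_{u,j+2}$. Put $A_j=0$ for other $j$. Then $|A_j|\le2\varkappa\bar J$. Define
\[
\Phi_j=J_j+A_{j-1}+A_j,\qquad I=\gamma_u+\sum_{u'\in{\rm In}(u)}(V_{o_{u'}}-V_{a_{u,0}}).
\]
Thus $|\Phi_j-J_j|\le4\varkappa\bar J$ and $|I|\le17$. Let $\theta_j=\theta$ for odd $j$ and $\theta_j=0$ for even $j$. The outflow formulas at the chain junctions read
\begin{equation}\label{e:rec}
\Phi_0=I+\zeta_0,\qquad\Phi_j=\Phi_{j-1}+\theta_jJ_{j-1}+\zeta_j\quad(1\le j<2L).
\end{equation}
Here $\zeta_j$ is $E_{a_{u,j}}$ minus the contributions of the drain and of the line edges of non-rail groups. At most three such line edges meet these junctions, so
\[
\sum_j|\zeta_j|\le2L(2\rho+4\rho)+24\varkappa\le30\varkappa.
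\]
Replace $J_{j-1}$ by $\Phi_{j-1}$ in \eqref{e:rec} and iterate. By \eqref{e:L},
\begin{equation}\label{e:amp}
\bigl|\Phi_j-(1+\theta)^{\lceil j/2\rceil}I\bigr|\le(1+\beta)(30\varkappa+4\varkappa L\theta\bar J)\le600n\varkappa+1600n^2\varkappa\bar J.
\end{equation}
This gives $\bar J\le340n+600n\varkappa+(1600n^2+4)\varkappa\bar J$, and so $\bar J\le350n$. The right side of \eqref{e:amp} is then below $0.06$. Summing \eqref{e:rec}, we find that the late edges contribute
\[
\theta\sum_{j\text{ even}}J_j=\Phi_{2L-1}-I-\sum_j\zeta_j
\]
at $o_u$, which is within $0.07$ of $\beta I$.

\emph{Step 4: the output.} For every gate, $|V_{a_{u,0}}|\le4\varkappa+2L\bar J/s\le702n\varkappa$. With \eqref{e:ground}, this gives $|I-X_u|\le1408n\varkappa$, so $\beta|I-X_u|<0.01$. The other contributions at $o_u$ come from at most $n-1$ wires, two line edges, and a drain. Their absolute values are at most $1.01$, $8\varkappa$, and $4\rho$ each, respectively. Since $F_{o_u}=E_{o_u}+F_{o_u+1}$ and $|F_{o_u+1}|\le\rho$, the total error is at most $2n$.
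\end{IEEEproof}

\subsection{The Threshold Theorem}

We use the \textsc{Pure-Circuit} problem. One must assign a value in $\{0,1,\bot\}$ to each variable of a possibly cyclic circuit. Every variable is the output of exactly one constraint, and each constraint involves three distinct variables. A NOR constraint has two inputs and one output. The output must be 1 if both inputs are 0, and must be 0 if some input is 1. A PURIFY constraint has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$. Finding such an assignment is PPAD-complete \cite[Theorem 2.1]{Pure}.

\begin{theorem}\label{t:main}
The following statements hold for leasing weights, and also for discount weights.
\begin{enumerate}
\item[(a)] There is a constant $C$ such that, for all sufficiently large $m$, some simple market with $m$ sellers and spread at most $C/\sqrt m$ has more than one Nash equilibrium.
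\item[(b)] For every fixed $\alpha>0$ there is a constant $c$ such that the following problem is PPAD-complete: given a simple market with $m$ sellers and spread at most $m^{-1/2+\alpha}$, find an $m^{-c}$-equilibrium. Hardness holds even if the size of the tree, the expiry dates, the stocks, and the price coefficients are polynomially bounded in $m$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Choice of weights.} Take the interval system of a gate network, and define $S,Q,K,t_0$ by \eqref{e:time} with tolerance $\rho/2$. Let
\[
H=\bigl\lceil\max\{4BK,\ B/\theta,\ 2SQ(B+1)/\rho\}\bigr\rceil,\qquad t_1=t_0+H.
\]
Then $t_0\le H$ and $N\le2H$. By \eqref{e:omega}, the factors are nondecreasing, with $\omega_1=\frac12$ and $\omega_B\le\min\{0.7,\frac12+n\theta\}$.

For leasing weights, put
\[
T_b=t_0+\lceil H/(1-\omega_b)\rceil+b.
\]
Then $\omega'_b:=w_b(t_1)/w_b(t_0)=1-H/(T_b-t_0)$ is within $(B+1)/H$ of $\omega_b$. The ratios $\phi_b(t)=1-1/(T_b-t)$ increase with $b$ in steps of at least $T_B^{-2}$, and $w_b(t)\le2w_b(t_0)$. Also $T_1-N\ge H/2$ and $T_B-T_1\le8n\theta H+B$, so $\sigma\le18n\theta$.

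For discount weights, let all sellers expire in stage $N+1$, and put
\[
\delta_b=\bigl(\lfloor H^2\omega_b^{1/H}\rfloor+b\bigr)/H^2.
\]
These numbers increase in steps of at least $H^{-2}$. They are at most $1-0.3/H+B/H^2\le1$, and $\omega'_b:=\delta_b^H$ lies in $[\omega_b,\omega_b+B/H]$. Hence all weights lie in $[\frac14,1]$, $w_b(t)\le2w_b(t_0)$, and $\sigma\le(\omega'_B/\omega'_1)^2-1\le18n\theta$.

In both cases, the weights fit the system in which the factors $\omega_b$ are replaced by $\omega'_b$ and all other data are kept. We apply Lemma~\ref{l:real} to that system with tolerance $\rho/2$. The replacement changes each $F_b$ by at most $SQ(B+1)/H\le\rho/2$ on the box. So $(\rho/2)$-stability in the new system implies $\rho$-stability in the original one, and Lemma~\ref{l:gate} applies.

With equality in \eqref{e:k}, each gate has $2L-1$ groups of size $6nL/\varkappa^3$ and three groups of size $6nL^2/\varkappa^4$. By \eqref{e:L}, there is an absolute constant $A\ge1$ with
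\begin{equation}\label{e:count}
1/\theta\le m\le An^{16}/\theta^2,\qquad\sigma\le18n\theta.
\end{equation}
We can take $\Lambda$ polynomial in $n$ and $1/\theta$.

\emph{Proof of (a).} Take two gates with zero bias, each the only input of the other. For large $m$, let $1/\theta=\lfloor\sqrt{m/(2^{16}A)}\rfloor$, and enlarge one group so that there are exactly $m$ sellers. Then $\sigma=O(1/\sqrt m)$. Fix the two outputs at $(\xi_1,\xi_2)=(1,-1)$ or $(-1,1)$. In both cases $X_u=-\xi_u$, and Lemma~\ref{l:gate} gives $\xi_uF_{o_u}\le-14n$ whenever the other groups are stable. Lemma~\ref{l:real}(b) provides an equilibrium for each choice, and the two equilibria are different.

\emph{Proof of (b).} Consider the map that adds to each strategy the gradient of its seller's revenue and projects the result onto the strategy set. It is computable in polynomial time and has a Lipschitz constant of polynomial bit length. A point that it moves sufficiently little is an $\epsilon$-equilibrium, and the required accuracy has polynomial bit length. Finding such approximate fixed points is in PPAD \cite{EY}.

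For hardness, turn an instance of \textsc{Pure-Circuit} into a gate network with one gate for each variable. Write $z_u$ for $z_{o_u}$. For a NOR constraint with inputs $u,v$ and output $w$, use
\[
X_w=z_u+z_v+1.
\]
For a PURIFY constraint with input $u$ and outputs $v,w$, add two gates $v',w'$ and use
\[
X_{v'}=z_u-\tfrac12,\qquad X_{w'}=z_u+\tfrac12,\qquad X_v=z_{v'},\qquad X_w=z_{w'}.
\]
We may assume that $1/(2\alpha)$ is a positive integer, by decreasing $\alpha$. Put $1/\theta=\lceil324An^{18}\rceil^{1/(2\alpha)}$. By \eqref{e:count}, $\sigma^2m\le324An^{18}\le m^{2\alpha}$, which is the required bound on the spread. The market has size polynomial in $n$. Since $m\ge n$, its data are polynomially bounded in $m$, and the tolerance of Lemma~\ref{l:real} is at least $m^{-c}$ for a constant $c$.

Given an $m^{-c}$-equilibrium, compute $z$ by Lemma~\ref{l:real}(a). Lemma~\ref{l:gate}, the bound $\beta\ge16n$, and stability at the output groups imply
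\[
X_u\ge\tfrac12\ \Rightarrow\ z_u=-1,\qquad X_u\le-\tfrac12\ \Rightarrow\ z_u=1.
\]
Read $z_u=1$ as 1, $z_u=-1$ as 0, and any other value as $\bot$. At a NOR constraint, two inputs 0 give $X_w=-1$, while an input 1 gives $X_w\ge1$. At a PURIFY constraint, $z_u=\pm1$ gives $z_{v'}=z_{w'}=-z_u$, and then $z_v=z_w=z_u$. For arbitrary $z_u$, one of $|X_{v'}|$ and $|X_{w'}|$ is at least $\frac12$, so one of the outputs is 0 or 1. All constraints are satisfied.
\end{IEEEproof}

Remark: The branching of the tree and the differences between the weights are both needed. Without branching, a simple market has a unique equilibrium that is computable in polynomial time \cite{Orda,HT}. With equal weights, Theorem~\ref{t:small} gives the same conclusion.

\section{Numerical Examples}\label{s:num}

\subsection{Values of the Threshold}

Table~\ref{tab:s} lists the bound of Theorem~\ref{t:small}. For example, with 24 sellers the equilibrium is unique on every event tree if the remaining lease durations always differ by a factor below $2.25$.

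\begin{table}[h]
\centering
\caption{The spread below which Theorem~\ref{t:small} applies}\label{tab:s}
\begin{tabular}{c|cccccc}
\hline
$m$&2&3&8&24&99&9999\\\hline
$\sigma_m$&12.93&8&3&1.25&0.494&0.041\\\hline
\end{tabular}
\end{table}

\subsection{A Simple Market with Eight Sellers and Two Equilibria}

Theorem~\ref{t:main} uses very many sellers. If the spread is unrestricted, eight suffice for multiplicity in a simple market. Take eight groups of size one, with $g_b=0$ and $h_b=|z_b|$ for the vector $z$ in Table~\ref{tab:e}. Let $\nu=1000$ and $\omega_b=\nu^{2b}/(\nu^{20}+\nu^{2b})$. For each $b$ there is one edge, with the interval $I_b$ and label shown in the table. Its strength is $\nu^b$ if it is early and $\nu^{20-b}$ if it is late.

\begin{table}[h]
\centering
\caption{An interval system with eight sellers}\label{tab:e}
\begin{tabular}{c|cccccccc}
\hline
$b$&1&2&3&4&5&6&7&8\\\hline
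$z_b$&6&11&$-8$&$-4$&$-4$&$-8$&11&6\\
$I_b$&1--6&2--6&1--3&1--4&5--8&6--8&3--7&3--8\\
label&early&early&late&late&early&early&late&late\\
$z_b+z(I_b)$&$-1$&$-2$&1&1&1&1&$-2$&$-1$\\\hline
\end{tabular}
\end{table}

An early interval $I_j$ starts at $j$, and a late one ends at $j$. In $F_b/\nu^b$, edge $b$ therefore has a coefficient within $\nu^{-4}$ of 1, and each of the seven other edges has a coefficient at most $1/\nu$. Since $|z_b+z(I_j)|\le69$, the number $F_b(z)/\nu^b$ is within $\frac12$ of the last row of the table. Hence $F_b(z)$ has the sign opposite to $z_b$ and absolute value above 1. The same holds for $-z$.

Take $\rho=1$. The leasing weights with $t_1=t_0(1+\nu^{20})$ and $T_b=t_1+t_0\nu^{2b}$ fit this system, so Lemma~\ref{l:real}(b) gives two equilibria. In one, sellers 1, 2, 7, and 8 wait for demand to be revealed, and the others lease everything beforehand. In the other, the roles are exchanged.

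\section{Conclusions}\label{s:conc}

Under uncertain demand and linear prices, a leasing market with two sellers has a unique Nash equilibrium, and two is the largest number of sellers for which this always holds. With $m$ sellers, a spread of at most $4/\sqrt m$ guarantees uniqueness and efficient computation. Uniqueness can fail at a constant multiple of this spread, and computation to inverse-polynomial accuracy is PPAD-complete at spread $m^{-1/2+\alpha}$. For a coordinator, keeping expiry dates close together relative to the remaining lease duration is thus a safeguard that works for every demand tree.

The constructions are worst-case, and their constants are very large. We have not determined the best constant in Theorem~\ref{t:main}(a), the least number of sellers (between three and eight) for which a simple market can have several equilibria, or the complexity for two sellers with large spread. Strategies that react to past offers are outside the scope of these results.

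\end{document}
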